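# On the Nash Equilibria of Block Isotropic Gaussian Games: A Sharp Transition from One Champion to a Diverse Population

Claude

*Autonomous unpublished manuscript*

## Abstract

A skew-symmetric function $f$ defines a symmetric zero-sum game, in which $f(x,y)$ is the advantage of traits $x$ over traits $y$. A local quadratic approximation describes the outcome of selection in such a game only if selection concentrates the population. We determine when it does. Let $f$ be a block isotropic Gaussian field whose radial kernel $h$ is nonconstant, completely monotone, and in $C^4[0,\infty)$. Let the traits range over a ball of radius $R$ in $\mathbb R^D$, and let $D\to\infty$ with $h$ and $R$ fixed. We prove that the Nash equilibrium has a sharp transition at $R_c^2=-h'(0)/(8h''(0))$. For $R<R_c$, with high probability, one trait vector beats every other. For $R>R_c$, with high probability, the equilibrium spreads over an unbounded number of types, and two randomly drawn types lie at an asymptotically deterministic, positive distance. We compute this distance from a one-dimensional convex variational problem. It follows that the replicator dynamic, started from a continuous positive density, collapses to a point below $R_c$, while its time average remains diverse above $R_c$.

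## 1 Introduction

Skew-symmetric functions model pairwise competition. If $f(x,y)=-f(y,x)$ is the advantage of an agent with traits $x$ over an agent with traits $y$, then the structure of a competing population depends both on $f$ and on where the population sits in trait space. Cebra and Strang [3, 4] analyze concentrated populations by replacing $f$ with its quadratic approximation. Block isotropic Gaussian fields [2] provide a random model for $f$. Jeong and Strang [1] found the law of their quadratic approximations, and bounded the pointwise error on balls of fixed radius, independently of the dimension.

The inputs in [1, 2] are chosen independently of $f$. An evolving population is chosen by $f$ itself, a case that [2] leaves open. In the applications, concentration is assumed or derived within a quadratic model [3, 4]. The basic question is therefore whether selection in the full random game produces a population that one local expansion can describe.

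We answer this question in high dimension, for every sufficiently smooth kernel that is valid in all dimensions. Long-run selection is governed by the Nash equilibrium, and we show that the equilibrium on a ball has two phases (Theorem 3). Below a critical radius, it is a single *champion* that beats every other type. Above that radius, it is a cloud of nearly equidistant types, whose diameter we compute. The critical radius depends only on the variances of the gradient and Hessian found in [1]. Thus, although the game is not concave and being a champion is a global property, the quadratic approximation locates the transition exactly.

Most work on equilibria of random zero-sum games treats matrices with independent entries, either by the replica method [6, 9] or rigorously [7, 8]. In particular, Brandl [7] found the law of the support for skew-symmetric matrices. On continuous trait spaces, local Hessian criteria have been used to argue that high dimension favors diversity [11]. Replicator dynamics for skew-symmetric payoffs are studied in [5], and algorithms for mixed equilibria in [10]. We are not aware of an earlier description of the mixed equilibrium of a Gaussian field game in high dimension.

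Our proofs build on several existing ideas. The Kac–Rice calculations follow Fyodorov's work on topological trivialization [12, 13]. We use the ground state formula for spherical spin glasses [14, 15] and Subag's nearly orthogonal replicas [16]. Our comparison between the game and a simpler rating game plays the role of Gordon's min-max inequality [17]. Its proof uses a determinant identity in the spirit of Godsil and Gutman [18].

The paper proceeds as follows. Section 2 collects facts about Gaussian fields. Section 3 defines the game and states the main theorem. Section 4 treats $R<R_c$. Section 5 proves the comparison with a rating game, and Section 6 uses it to treat $R>R_c$. Two calculations are deferred to the appendices.

## 2 Preliminaries on Gaussian Random Fields

### 2.1 Block Isotropic Gaussian Fields

**Assumption 1 (Kernel).** For a nonzero finite measure $\rho$ on $(0,\infty)$,
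$$h(\tau)=\int e^{-t\tau/2}\rho(dt),\qquad \rho_k:=\int t^k\rho(dt)<\infty\quad\text{for }k\le4 .$$

Up to an additive constant, which cancels below, these are the nonconstant completely monotone kernels in $C^4[0,\infty)$. They include the squared exponential and rational quadratic kernels, and the Matérn kernels with $\nu>4$. Assumption 1 holds throughout.

**Definition 1 (Block Isotropic Field).** Let $u$ be a centered Gaussian field on $\mathbb R^D\times\mathbb R^D$ with covariance $h(|x-x'|^2+|y-y'|^2)$. Set $f(x,y)=(u(x,y)-u(y,x))/\sqrt2$.

The factor $\sqrt2$ does not affect equilibria. The sample paths are $C^3$. With $K_t(x,x')=e^{-t|x-x'|^2/2}$,
$$\operatorname{Cov}\big(f(x,y),f(x',y')\big)=\int\big[K_t(x,x')K_t(y,y')-K_t(x,y')K_t(y,x')\big]\rho(dt).\tag{1}$$

Let $g(x)$ be the gradient of $f$ in its first argument at $(x,x)$. By [1], at a fixed point, $g$ and the Hessian blocks $H^{(1,1)},H^{(1,2)}$ are independent. Here $g\sim\mathcal N(0,\rho_1I)$, and the blocks are symmetric (GOE) and skew-symmetric Gaussian matrices with off-diagonal variance $\rho_2$. Hence the Jacobian $H^{(1,1)}+H^{(1,2)}$ of $g$ has independent $\mathcal N(0,2\rho_2)$ entries.

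**Convention.** An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-aD}$, for some $a>0$ and all large $D$. Constants $C$ depend only on $h$ and $R$. The ball $\{|x|\le R\}$ is denoted $B_R$. A measure in the argument of a function denotes integration, as in $f(x,\mu)=\int f(x,y)\mu(dy)$. We use the weighted Kac–Rice formula [20, Chapter 6]. Whenever we apply it, the field is $C^2$ with a locally bounded density, so its zeros are almost surely nondegenerate.

### 2.2 Suprema and Ground States

**Fact 1 (Sudakov–Fernique and Borell–TIS [19]).** *Let $X$ be a continuous centered Gaussian field on $T\subset\mathbb R^D$, with variance bounded independently of $D$. Suppose $\mathbb E(X(x)-X(x'))^2\le a^2|x-x'|^2$. Then*
$$\mathbb E\sup_TX\le a\,\mathbb E\sup_{x\in T}\,G\cdot x,\qquad G\sim\mathcal N(0,I).$$
*For each $\epsilon>0$, w.h.p. $|\sup X-\mathbb E\sup X|\le\epsilon\sqrt D$.*

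Applying Fact 1 to directional derivatives shows that the fields used below have gradients of norm $O(\sqrt D)$ on bounded sets, w.h.p.

Next, let $\phi(r)=\sum_{p\ge0}a_pr^p$, with $a_p\ge0$ and $0<\phi''(\tau)<\infty$. Let $H$ be a centered Gaussian field on the sphere $|y|^2=\tau$ with covariance $\phi(y\cdot y')$. Call $\gamma$ *admissible* if it is positive, continuous, nonincreasing, and concave on $[0,\tau]$. Extend $\gamma$ as a constant to the left of $0$, and set
$$\mathcal Q_\phi(\gamma)=\frac12\phi'(0)\gamma(0)+\frac12\int_0^\tau\Big(\phi''\gamma+\frac1\gamma\Big)dr .$$

**Fact 2 (Ground States).**

*(a) For each admissible $\gamma$ and $\epsilon>0$, w.h.p. $\max H\le\sqrt D\,(\mathcal Q_\phi(\gamma)+\epsilon)$.*

*Suppose also that $a_1=0$ and $\phi(2\tau)<\infty$.*

*(b) $\mathcal Q_\phi$ has a unique admissible minimizer $\gamma$. The function $\Gamma(r)=\int_r^\tau\int_0^{r'}(\phi''-\gamma^{-2})$ is nonnegative, satisfies $\Gamma'(\tau)=0$, and vanishes on the support of the measure $-d\gamma'$.*

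*(c) For each $n$ and $\eta>0$, w.h.p. there are points $y_1,\dots,y_n$ on the sphere such that $|y_i\cdot y_j|\le\eta$ for $i\ne j$, and $H(y_i)\ge\sqrt D\,(\min\mathcal Q_\phi-\eta)$ for all $i$.*

Parts (a) and (b) are [14, Theorems 1 and 2], after rescaling. That paper assumes $\phi(2\tau)<\infty$; part (a) extends by truncating the series and bounding the tail with Fact 1. For (c), Subag [16] shows that overlap zero is multi-samplable when $a_1=0$. That is, requiring $n$ replicas to be nearly orthogonal does not change the limiting free energy per replica. Sending the temperature to zero, and using the ground state formula and Gaussian concentration, gives (c).

## 3 Block Isotropic Gaussian Games

### 3.1 Equilibria

**Definition 2 (Equilibrium and Champion).** A probability measure $\mu$ on $B_R$ is an *equilibrium* if $f(x,\mu)\le0$ for all $x\in B_R$. A point $x^*\in B_R$ is a *champion* if $f(x,x^*)<0$ for every other $x\in B_R$.

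Equilibria exist by the minimax theorem. If $x^*$ is a champion, then $\delta_{x^*}$ is the only equilibrium.

**Proposition 1 (Uniqueness).** *Almost surely, the equilibrium is unique.*

*Proof.* Let $v,w$ be real functions with smooth, compactly supported Fourier transforms, with $v\neq0$ and $w>0$ on $B_R$. The spectral density of $u$ is bounded below on compact sets, so $v\otimes w$ lies in its Cameron–Martin space. Hence
$$f(x,y)=f_1(x,y)+a\,[v(x)w(y)-w(x)v(y)],$$
where $a$ is a nondegenerate Gaussian variable independent of $f_1$.

Fix $f_1$, and let $\mu,\mu'$ be equilibria for two values $a>a'$. Test each against the other and add the inequalities. This gives $v(\mu)/w(\mu)\ge v(\mu')/w(\mu')$. So, for all but countably many $a$, all equilibria share the same ratio $v(\mu)/w(\mu)$. A countable family of $v$ that is dense in $C(B_R)$ then determines $\mu$. ∎

From now on, $\mu$ denotes the equilibrium.

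### 3.2 The Phase Transition

**Definition 3 (Critical Radius and Cloud Radius).** Set
$$R_c^2=-\frac{h'(0)}{8h''(0)}=\frac{\rho_1}{4\rho_2}.$$
For $s>0$, let $\xi(r)=h(4s-2r)=\int e^{-t(2s-r)}\rho(dt)$. Let $\gamma$ be the admissible function on $[0,s]$ that minimizes $\int_0^s(\xi''\gamma+1/\gamma)$. Define
$$\kappa=\xi''(0)\gamma(0)+\frac1{\gamma(0)},\qquad\lambda=\kappa+\int_0^s\xi'''\gamma,\qquad R(s)^2=s+\frac{\xi'(0)}{\lambda^2}.\tag{2}$$

The minimizer exists by Fact 2(b), applied to $\xi(r)-\xi(0)-\xi'(0)r$.

**Lemma 2 (Properties of the Minimizer).** *We have $\int_0^s\xi''\gamma=\int_0^s1/\gamma$ and $\xi''(0)\gamma(0)^2\le1$. The function $R(s)$ is continuous, and $R(s)\to R_c$ as $s\to0$.*

The proof is in Appendix A. For a probability measure $\nu$ on $B_R$, define
$$\mathcal D_s(\nu)=\int(R^2-|x|^2)\,\nu(dx)+\iint\big||x-x'|^2-2s\big|\,\nu(dx)\nu(dx').$$

**Theorem 3 (Phases of the Equilibrium).** *Fix $h$ satisfying Assumption 1 and $R>0$, and let $D\to\infty$.*

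1. *If $R<R_c$, then w.h.p. there is a champion $x^*$, with $|x^*|=R$, and $\mu=\delta_{x^*}$.*
2. *If $R>R_c$, then $R(s)=R$ has exactly one solution $s>0$. For every $\epsilon>0$, w.h.p. $\mathcal D_s(\mu)\le\epsilon$.*

*The solution $s$ is continuous and increasing in $R$, and tends to $0$ as $R\downarrow R_c$.*

So, above $R_c$, two independent draws from $\mu$ lie near the boundary, at distance close to $\sqrt{2s}$. If a set $E$ has squared diameter at most $2s-\eta$, then $\mu(E)^2\le\mathcal D_s(\mu)/\eta$. Hence no bounded number of such neighborhoods carries a fixed share of the population. Since $f(\cdot,\mu)=0$ on the support of $\mu$, no surviving type has an average advantage.

**Remark.** The value of $R_c$ can be read from the quadratic approximation. Consider a boundary point where $g$ points along the outward normal. It resists nearby invaders if $|g|/R$ exceeds the top eigenvalue of $H^{(1,1)}$. These quantities are typically $\sqrt{\rho_1D}/R$ and $2\sqrt{\rho_2D}$, which agree at $R=R_c$. Theorem 3 shows that distant invaders never move the transition.

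**Corollary 4 (Outcome of Selection).** *Let $p_T$ solve the replicator equation $\partial_Tp_T(x)=f(x,p_T)\,p_T(x)$ on $B_R$ [21], starting from a continuous positive probability density. Almost surely, the time average $\bar p_T=T^{-1}\int_0^Tp_{T'}\,dT'$ converges weakly to $\mu$ as $T\to\infty$. If $R<R_c$, then w.h.p. $p_T\to\delta_{x^*}$. If $R>R_c$, then for each $\epsilon>0$, w.h.p.*
$$\lim_{T\to\infty}\int|x-z|^2\,\bar p_T(x)\,dx\ge s-\epsilon\qquad\text{for every }z\in\mathbb R^D .$$

*Proof.* We have $p_T=p_0\exp(Tf(\cdot,\bar p_T))$. The functions $f(\cdot,\bar p_T)$ are uniformly Lipschitz, and $p_T$ has mass one. Therefore $\limsup_T\max_xf(x,\bar p_T)\le0$, so every limit point of $\bar p_T$ is an equilibrium. Now apply Proposition 1.

If there is a champion, then $f(\cdot,\bar p_T)$ converges uniformly to a function maximized only at $x^*$, so $p_T\to\delta_{x^*}$. For $R>R_c$, the variance of $\mu$ is within $\mathcal D_s(\mu)/2$ of $s$. ∎

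#### Example: Standard Kernels

For $h(\tau)=e^{-\tau/l^2}$, we get $R_c=l/\sqrt8$. Since $\lambda\ge2\sqrt{\xi''(0)}$, equation (2) gives $R^2-R_c^2\le s<R^2$ for this kernel. For the Matérn kernel with length scale $l$ and $\nu>4$, parametrized as in [2], we get $R_c=\frac l2\sqrt{1-2/\nu}$.

## 4 Equilibria below the Critical Radius

We first show that a typical boundary point with a normal gradient is a champion. We then show that such a point exists.

**Lemma 5 (No Distant Invader).** *Let $R<R_c$ and $|x|=R$. There is $\epsilon\in(0,1/10)$ with the following property. Conditionally on $g(x)=z\sqrt{\rho_1}\,x/R$, the point $x$ is a champion w.h.p., uniformly in $z\ge(1-\epsilon)\sqrt D$.*

*Proof.* Put $k(r)=\rho_1^{-1}\int te^{-tr^2/2}\rho(dt)$. By (1) and Gaussian regression,
$$f(x+v,x)=k(|v|)\,g(x)\cdot v+Z(v),$$
where $Z$ is independent of $g(x)$, and $Z(0)=0$, $\nabla Z(0)=0$. On the sphere $|v|=r$, the covariance of $Z$ is
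$$\int e^{-tr^2}\big(e^{t\,v\cdot v'}-1\big)\rho(dt)-\rho_1k(r)^2\,v\cdot v' .$$
This is convex in $v\cdot v'$, with slope $\rho_1(1-k^2)$ at $v=v'$. So $X(r,e)=Z(re)/r^2$, for unit vectors $e$, satisfies
$$\mathbb E\big(X(r,e)-X(r,e')\big)^2\le\rho_1b(r)|e-e'|^2,\qquad b(r):=\frac{1-k(r)^2}{r^2}\le\frac1{4R_c^2}.$$
The last inequality uses $1-k^2\le2(1-k)\le r^2\rho_2/\rho_1$.

The point $x+re$ lies in $B_R$ exactly when $e$ lies in the cap $C_r=\{-e\cdot x/R\ge r/2R\}$. For such $e$,
$$\frac{f(x+re,x)}{r^2}\le-\frac{\sqrt{\rho_1}\,z\,k(r)}{2R}+X(r,e).$$
By Fact 1,
$$\mathbb E\sup_{e\in C_r}X(r,e)\le\sqrt{\rho_1b(r)}\,\Big(1+\sqrt{D(1-r^2/4R^2)}\Big).$$
The coefficients of $\sqrt{\rho_1D}$ compare through the identity
$$\frac{k^2}{4R^2}-b\Big(1-\frac{r^2}{4R^2}\Big)=\frac1{4R^2}-b\ \ge\ \frac1{4R^2}-\frac1{4R_c^2}>0 .$$
Hence $k/2R-\sqrt{b(1-r^2/4R^2)}\ge\beta>0$, uniformly in $r\in(0,2R]$. Choose $\epsilon<\min(R\beta,1/10)$. For each fixed $r$, w.h.p. the upper bound on $f/r^2$ is at most $-\beta\sqrt{\rho_1D}/4$ on $C_r$.

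To treat all $r$ at once, write $X(r,e)=\int_0^1(1-a)\nabla^2Z(are)[e,e]\,da$. This extends $X$, and the estimates above, to $r=0$. Since $\rho_4<\infty$, Fact 1 gives $\sup|\partial_rX|\le C\sqrt D$ w.h.p. The caps shrink as $r$ grows, so a sufficiently fine fixed grid of radii, starting at $0$, completes the proof. ∎

*Proof of Theorem 3, part 1.* There is at most one champion. Apply the Kac–Rice formula to the tangential part of $g$ on the sphere $|x|=R$, counting the zeros that are champions and have $z\ge(1-\epsilon)\sqrt D$.

At such a zero, the covariant derivative is $J-\theta I$, where $\theta=\sqrt{\rho_1}z/R$. The matrix $J$ has size $D-1$ and independent $\mathcal N(0,2\rho_2)$ entries, and is independent of $g(x)$. Collecting the area of the sphere and the Gaussian densities gives
$$\mathbb P(\text{a boundary champion exists})\ge\int_{(1-\epsilon)\sqrt D}^\infty\mathbb E\big[\,|\det(I-J/\theta)|\,\mathbf 1_{\{x\text{ is a champion}\}}\big]\,q_D(z)\,dz .$$
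Here the expectation is conditional as in Lemma 5, and $q_D$ is the density of the norm of a standard Gaussian vector in $\mathbb R^D$. Expanding in principal minors,
$$\mathbb E\det(I-J/\theta)=1,\qquad\mathbb E\det(I-J/\theta)^2=\sum_j\binom{D-1}jj!\Big(\frac{2\rho_2}{\theta^2}\Big)^j\le3,$$
because $2\rho_2D/\theta^2\le R^2/(2R_c^2(1-\epsilon)^2)\le2/3$. By Cauchy–Schwarz and Lemma 5, the conditional expectation is at least $1-e^{-aD}$. The density $q_D$ has exponentially small mass below $(1-\epsilon)\sqrt D$. ∎

## 5 Comparison with a Rating Game

Above $R_c$, the equilibrium is mixed, and we cannot condition on it directly. Instead, we compare $f$ to a game whose randomness consists of ratings, that is, functions of one player's traits.

### 5.1 Finite Games

Let $\mathsf K_1,\dots,\mathsf K_N$ be positive definite $n\times n$ matrices, with inner products $\langle a,b\rangle_j=a^{\mathsf T}\mathsf K_jb$ and norms $\|\cdot\|_j$. Let $A=A_0+\sum_jA_j$, where $A_0$ is a fixed skew-symmetric matrix. The $A_j$ are independent centered Gaussian skew-symmetric matrices with
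$$\mathbb E(a^{\mathsf T}A_jb)(a'^{\mathsf T}A_jb')=\langle a,a'\rangle_j\langle b,b'\rangle_j-\langle a,b'\rangle_j\langle b,a'\rangle_j .$$
Let $u_j\sim\mathcal N(0,\mathsf K_j)$ be independent. For probability vectors $\pi,\nu$, define
$$Y(\pi,\nu)=\pi^{\mathsf T}A_0\nu+\sum_j\big(\|\nu\|_j\,u_j(\pi)-\|\pi\|_j\,u_j(\nu)\big).$$

**Proposition 6 (Comparison of Equilibria).** *For every Borel subset $S$ of the simplex,*
$$\mathbb P(\exists\nu\in S:\ A\nu\le0)\le2^N\,\mathbb P\big(\exists\nu\in S:\ Y(\pi,\nu)\le0\text{ for all }\pi\big).$$

*Proof.* Set $\alpha_j=u_j(\nu)/\|\nu\|_j$, and define the vector fields
$$F(\nu)=A\nu,\qquad G(\nu)=A_0\nu+\sum_j\big(\|\nu\|_ju_j-\alpha_j\mathsf K_j\nu\big).$$
Both are orthogonal to $\nu$. Fix an open face of the simplex, with direction space $T$. A point of this face satisfies $F\le0$ only if $F|_T=0$, and likewise for $G$. We compare the Kac–Rice integrands for $F|_T$ and $G|_T$ at a fixed $\nu$.

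*Values.* Let $P_j=\mathsf K_j-\mathsf K_j\nu\nu^{\mathsf T}\mathsf K_j/\|\nu\|_j^2$, which is positive definite on $T$. The vectors $A_j\nu$ and $\|\nu\|_ju_j-\alpha_j\mathsf K_j\nu$ both have law $\mathcal N(0,\|\nu\|_j^2P_j)$. Identify them, and call them $\psi_j$. Then $F(\nu)=G(\nu)$, and the $\alpha_j$ are independent standard normals, independent of the $\psi_j$.

*Derivatives.* Define the skew-symmetric matrix
$$M=A_0+\sum_j\frac{\psi_j(\mathsf K_j\nu)^{\mathsf T}-\mathsf K_j\nu\,\psi_j^{\mathsf T}}{\|\nu\|_j^2}.$$
Gaussian regression for $F$, and direct differentiation for $G$, give
$$DF=M+\sum_jB_j,\qquad DG=M-\sum_j\alpha_jP_j .$$
The $B_j$ are independent of each other and of the $\psi_j$. Each has the law of $A_j$ with $\mathsf K_j$ replaced by $P_j$. Restrict all these bilinear forms to $T$.

*Determinants.* For any fixed square matrix $M'$,
$$\mathbb E\det(M'+B_j)=\mathbb E\det(M'+\alpha_jP_j).\tag{3}$$
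To see this, take $P_j=I$ by a congruence, and expand in minors of $B_j$. Nonprincipal minors have mean zero, by sign symmetry. A principal minor of order $k$ vanishes for odd $k$. For even $k$, it is a squared Pfaffian, with mean $(k-1)!!$. In both cases its mean is $\mathbb E\alpha_j^k$, which proves (3).

We also have
$$\Big|\det\Big(M+\sum_j\alpha_jP_j\Big)\Big|\le\det\Big(M+\sum_j|\alpha_j|P_j\Big)=\Big|\det\Big(M-\sum_j|\alpha_j|P_j\Big)\Big|.\tag{4}$$
Indeed, a congruence turns $\sum|\alpha_j|P_j$ into $I$, and $\sum\alpha_jP_j$ into a diagonal matrix with entries in $[-1,1]$. The inequality follows because all principal minors of a skew-symmetric matrix are nonnegative. The equality follows by transposition.

Since $DF$ is skew-symmetric, $\det DF\ge0$. Apply (3) for each $j$, and then (4). Conditionally on the $\psi_j$, we obtain
$$\mathbb E|\det DF|\le2^N\,\mathbb E\big[\,|\det DG|\,\mathbf 1_{\{\text{all }\alpha_j>0\}}\big].$$
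Integrate over each face, and sum over the faces. At a vertex, the determinants equal one and the same bound holds. This gives
$$\mathbb E\,\#\{\nu\in S:F\le0\}\le2^N\,\mathbb E\,\#\{\nu\in S:G\le0,\ \text{all }\alpha_j>0\}.$$

For any $\nu$ counted on the right, Cauchy–Schwarz gives $Y(\pi,\nu)<\pi^{\mathsf T}G(\nu)\le0$ for all $\pi\ne\nu$. Since $Y$ is skew-symmetric, there is at most one such $\nu$. ∎

### 5.2 Reduction to Finitely Many Length Scales

The covariance (1) contains a continuum of length scales. We group them into $N=o(D)$ blocks, so that the factor $2^N$ is harmless.

The spectral density $S_t$ of $K_t$ is the $\mathcal N(0,tI_D)$ density. Partition $[1/\log D,\log D]$ into $O(D^{2/3}\log\log D)$ intervals whose endpoints have ratio at most $1+D^{-2/3}$. Let $I_1,\dots,I_N$ be those with positive $\rho$-measure, and let $t_j$ be their left endpoints. Let $\tilde K_j$ be the kernel with spectral density $\tilde S_j=\inf_{t\in I_j}S_t$.

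The map $t\mapsto S_t(\omega)$ is unimodal, so this infimum is the smaller of the two endpoint values. Pinsker's inequality, followed by Cauchy–Schwarz, gives for $t\in \bar I_j$
$$\int(S_t-\tilde S_j)=O(D^{-1/6}),\qquad\frac1D\int|\omega|^2(S_t-\tilde S_j)=O(tD^{-1/12}).\tag{5}$$

The spectral density of $u$ dominates $\sum_j\rho(I_j)\tilde S_j\otimes\tilde S_j$. Thus $f=f_0+\sum_jf_j$ with independent summands, where $f_j$ has covariance
$$\rho(I_j)\big[\tilde K_j(x,x')\tilde K_j(y,y')-\tilde K_j(x,y')\tilde K_j(y,x')\big].$$
By (5), the base field of $f_0$ has variance $o(1)$, and so do its directional derivatives. By Fact 1, for each $\epsilon>0$, w.h.p.
$$\sup_{B_R\times B_R}|f_0|\le\epsilon\sqrt D.\tag{6}$$

Let $u_j$ be centered Gaussian fields with covariances $\rho(I_j)\tilde K_j$, independent of each other and of $f_0$. Put $\|\nu\|_j^2=\iint\tilde K_j\,d\nu\,d\nu$. The *rating game* is
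$$Y(\pi,\nu)=f_0(\pi,\nu)+\sum_j\big(\|\nu\|_j\,u_j(\pi)-\|\pi\|_j\,u_j(\nu)\big).$$

**Corollary 7 (Comparison on the Ball).** *For every weakly open set $S$ of probability measures on $B_R$,*
$$\mathbb P(\mu\in S)\le2^N\,\mathbb P\big(\exists\nu\in\bar S:\ Y(\pi,\nu)\le0\text{ for all }\pi\big).$$

*Proof.* Fix $D$ and condition on $f_0$. Apply Proposition 6, with $\mathsf K_j=\rho(I_j)^{1/2}\tilde K_j$, on an increasing sequence of finite sets with dense union in $B_R$. By Proposition 1, the equilibria of the restricted games converge to $\mu$. Any limit point of solutions to the restricted rating games solves the full rating game, since $Y$ is weakly continuous. Apply Fatou's lemma on the left and its reverse form on the right. ∎

**Notation (Profiles and Rating Fields).** The *profile* of a probability measure $\nu$ is
$$c_\nu(t)=\Big(\iint K_t\,d\nu\,d\nu\Big)^{1/2}.$$
Write $|c|_*=\sup_t|c(t)|/(1+t)$. Profiles take values in $[0,1]$, and $c_\nu^2$ is $2R^2$-Lipschitz. So the profiles, taken over all $D$, form a totally bounded set for $|\cdot|_*$.

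For bounded functions $c$, let $U[c]$ be centered Gaussian fields on $\mathbb R^D$, linear in $c$, with
$$\operatorname{Cov}\big(U[c](x),U[c'](x')\big)=\int c(t)c'(t)K_t(x,x')\rho(dt).$$
Since $\tilde S_j\le S_t$ on $I_j$, we may couple the fields so that $U[\mathbf 1_{I_j}]=u_j+u_j'$, with all summands independent.

**Lemma 8 (Replacing Blocks by Profiles).** *Fix a continuous $c$ with values in $[0,1]$, and $\epsilon>0$. Then w.h.p., every $\nu$ with $|c_\nu-c|_*\le\epsilon$ satisfies*
$$\sup_{B_R}\Big|\sum_j\|\nu\|_ju_j-U[c]\Big|\le C\epsilon\sqrt D .$$

*Proof.* Write
$$U[c]-\sum_jc(t_j)u_j=U\Big[c-\sum_jc(t_j)\mathbf 1_{I_j}\Big]+\sum_jc(t_j)u_j' .$$
Both terms have variance and directional derivative variance $o(1)$, by dominated convergence and (5). So their suprema are at most $\epsilon\sqrt D$ w.h.p.

By (5) again, $|\|\nu\|_j-c(t_j)|\le2\epsilon(1+t_j)$ for large $D$. The supremum of $|\sum_jb_ju_j(x)|$, over $x\in B_R$ and $|b_j|\le1+t_j$, is attained at one of $2^N=e^{o(D)}$ vectors $b$. Since $\rho_3<\infty$, Fact 1 and a union bound show that it is at most $C\sqrt D$ w.h.p. ∎

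## 6 Equilibria above the Critical Radius

Fix any $s>0$, and take $R=R(s)$. Let $\xi,\gamma,\kappa,\lambda$ be as in Definition 3. We will construct a cloud of types in the rating game that beats every population unlike itself.

A population with all pairwise squared distances equal to $2s$ has profile $c^0(t)=e^{-ts/2}$. We will also use
$$\bar U=U[e^{-ts}],\qquad\chi_1(t)=\frac t\lambda e^{-3ts/2},\qquad\chi_2(t)=t^2e^{-3ts/2}\int_0^se^{tr}\gamma(r)\,dr,\qquad\chi=\chi_1+\chi_2 .$$
Note that $\nabla\bar U(0)\sim\mathcal N(0,\xi'(0)I)$.

### 6.1 The Center of the Cloud

Let $m$ maximize $\bar U(x)-\lambda\sqrt D|x|^2/2$ over $\mathbb R^D$. A maximizer exists because $\bar U$ grows at most logarithmically. It satisfies
$$m=\nabla\bar U(m)/(\lambda\sqrt D).\tag{7}$$
Seen from $m$, the rating fields behave like the shifted fields
$$U^\sharp[c](y)=U[c](y)+\frac{\sqrt D}\lambda\int c(t)\,t\,e^{-ts}e^{-t|y|^2/2}\rho(dt).$$

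**Lemma 9 (The Field Seen from the Center).** *Uniformly over measurable sets $\mathcal E$ of fields,*
$$\mathbb P\big(U(m+\cdot)\in\mathcal E\big)\le e^{o(D)}\,\mathbb P(U^\sharp\in\mathcal E)^{1/2}.$$

The proof is a Kac–Rice calculation, given in Appendix B.

### 6.2 Ratings at Every Distance from the Center

The next lemma bounds the best rating available at each distance from the center. Let $V(y)=U[c^0](y)-\nabla\bar U(0)\cdot y$. For $\tau\ge0$, put $\theta=(s-\tau)/2$ and
$$\Delta(\tau)=\int_0^s\big[\xi''(r+\theta)-\xi''(r)-\theta\xi'''(r)\big]\gamma(r)\,dr .$$
Since $\xi''$ is strictly convex, $\Delta$ is continuous, nonnegative, and zero only at $\tau=s$.

**Lemma 10 (Radial Bound).** *For each $\epsilon>0$, w.h.p., all $y$ with $\tau=|y|^2\le4R^2$ satisfy*
$$\frac{V(y)}{\sqrt D}+\lambda\theta\le\int\chi_2(t)e^{-t\tau/2}\rho(dt)-\Delta(\tau)+\epsilon .$$

*Proof.* On the sphere $|y|^2=\tau$, with $r=y\cdot y'$, the covariance of $V$ is
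$$\xi(r+2\theta)-\big(2\xi'(\theta)-\xi'(0)\big)r .$$
Its linear coefficient is $\eta(\theta)=\xi'(2\theta)-2\xi'(\theta)+\xi'(0)\ge0$. Apply Fact 2(a) with the admissible function $r\mapsto\gamma(r+2\theta)$. W.h.p., the maximum of $V/\sqrt D$ on this sphere is at most $\Phi(\theta)+\epsilon/2$, where
$$\Phi(\theta)=\frac12\eta(\theta)\gamma(2\theta)+\frac12\int_{2\theta}^s\Big(\xi''\gamma+\frac1\gamma\Big).$$
The gradient bound and a finite grid of radii make this uniform in $\tau$, with error $\epsilon$.

For almost every $\theta$,
$$\Phi'(\theta)=\eta(\theta)\gamma'(2\theta)-\xi''(\theta)\gamma(2\theta)-\frac1{\gamma(2\theta)} .$$
If $\theta<0$, then $\gamma(2\theta)=\gamma(0)$, $\gamma'(2\theta)=0$, and $\xi''(\theta)\le\xi''(0)$. So $\Phi'(\theta)\ge-\kappa$.

If $\theta>0$, then $\gamma'\le0$ and $\xi''(\theta)\ge\xi''(0)$. The function $a\mapsto\xi''(0)a+1/a$ decreases on $(0,\xi''(0)^{-1/2}]$, and Lemma 2 gives $\gamma(2\theta)\le\gamma(0)\le\xi''(0)^{-1/2}$. So $\Phi'(\theta)\le-\kappa$.

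Therefore $\Phi(\theta)\le\Phi(0)-\kappa\theta$ for all $\theta\le s/2$. By Lemma 2, $\Phi(0)=\int_0^s\xi''\gamma$. Using the definition of $\lambda$,
$$\Phi(\theta)+\lambda\theta\le\int_0^s\big[\xi''(r)+\theta\xi'''(r)\big]\gamma(r)\,dr=\int_0^s\xi''(r+\theta)\gamma(r)\,dr-\Delta(\tau).$$
The last integral equals $\int\chi_2(t)e^{-t\tau/2}\rho(dt)$. ∎

### 6.3 Construction of the Cloud

**Proposition 11 (A Test Population).** *Fix $\epsilon>0$ and a finite set $\mathcal N$ of continuous functions with values in $[0,1]$. Then w.h.p. $|m|\le R$, and there is a probability measure $\pi$ on $B_R$ such that:*

1. *$|c_\pi-c^0|_*\le\epsilon$.*
2. *For every $c\in\mathcal N$, $\ U[c](\pi)\ge\sqrt D\,\big(\int c\chi\,d\rho-\epsilon\big)$.*
3. *For every $x\in B_R$,*
$$\frac{U[c^0](x)}{\sqrt D}\le\int\chi(t)K_t(x,m)\rho(dt)-\frac\lambda2(R^2-|x|^2)-\Delta(|x-m|^2)+\epsilon .$$

*Proof.* Use the coordinate $y=x-m$. By (7), $m$ is determined by the recentered field $U(m+\cdot)$, so the conclusion is an event concerning that field alone. By Lemma 9, it suffices to prove it w.h.p. for $U^\sharp$.

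The shift in $U^\sharp$ has zero gradient at the origin. So we now have $m=\nabla\bar U(0)/(\lambda\sqrt D)$. By (2), w.h.p. $|m|^2$ is within any fixed tolerance of $\xi'(0)/\lambda^2=R^2-s$.

*Item 3.* With $\tau=|y|^2$,
$$\frac{U^\sharp[c^0](y)}{\sqrt D}=\int\chi_1(t)e^{-t\tau/2}\rho(dt)+\frac{V(y)}{\sqrt D}+\lambda\,m\cdot y .$$
Moreover,
$$m\cdot y=\theta-\tfrac12(R^2-|x|^2)+\tfrac12(R^2-s-|m|^2).$$
Lemma 10 now gives item 3.

*Item 2.* On the sphere $|y|^2=s$, write
$$U[c](y)=U[cc^0](0)+\nabla U[cc^0](0)\cdot y+H[c](y).\tag{8}$$
The fields $H[c]$ are independent of the values and gradients of $U$ at the origin, and hence of $m$. With $r=y\cdot y'$,
$$\operatorname{Cov}\big(H[c](y),H[c'](y')\big)=\int cc'\,e^{-ts}\big(e^{tr}-1-tr\big)\rho(dt).$$
In particular, $H[c^0]$ has covariance $\xi(r)-\xi(0)-\xi'(0)r$. Let $Q=\frac12\int_0^s(\xi''\gamma+1/\gamma)$. Fix a large $n$ and a small $\eta>0$. By Fact 2(c), w.h.p. we can choose $y_1,\dots,y_n$, as functions of $H[c^0]$, with
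$$|y_i\cdot y_j|\le\eta\quad(i\ne j),\qquad H[c^0](y_i)\ge\sqrt D\,(Q-\eta).$$

For $c\in\mathcal N$, apply Fact 2(a) to $H[c^0-\sqrt\eta\,c]$, with the same $\gamma$. W.h.p.,
$$\max H[c^0-\sqrt\eta\,c]\le\sqrt D\Big(Q-\sqrt\eta\int c\chi_2\,d\rho+C\eta\Big).$$
Subtracting gives $H[c](y_i)\ge\sqrt D\,(\int c\chi_2\,d\rho-C\sqrt\eta)$ for all $i$.

W.h.p., the constant term in (8) has size at most $\eta\sqrt D$. The average of the linear term over $i$ has size at most $C\sqrt{D(1/n+\eta)}$. The shift in $U^\sharp[c]$ equals $\sqrt D\int c\chi_1\,d\rho$ on this sphere. So the uniform measure on the points $m+y_i$ satisfies item 2, with error $C\sqrt{1/n+\eta}$.

Since $m$ is independent of the $y_i$, w.h.p. $|m\cdot y_i|\le\eta$, and so $|m+y_i|\le R+C\eta$. Let $\pi$ be uniform on the projections of the points $m+y_i$ onto $B_R$. By the gradient bound, projecting changes each rating by at most $C\eta\sqrt D$.

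*Item 1.* Distinct points have squared distance $2s+O(\eta)$. Hence $|c_\pi(t)^2-e^{-ts}|\le1/n+Ct\eta$. Taking $n$ large and $\eta$ small gives items 1 and 2. ∎

### 6.4 Proof of the Phase Transition

*Proof of Theorem 3, part 2.* Continue with $R=R(s)$. Fix $\epsilon>0$, and let $\mathcal N$ be a finite $\epsilon$-net of the profiles that contains $c^0$. W.h.p., the conclusions of (6), Proposition 11, and Lemma 8 for all $c\in\mathcal N$ hold together.

On this event, let $\nu$ satisfy $Y(\cdot,\nu)\le0$. Choose $c\in\mathcal N$ with $|c_\nu-c|_*\le\epsilon$. Testing $\nu$ against the population $\pi$ gives
$$0\ge Y(\pi,\nu)\ge U[c](\pi)-U[c^0](\nu)-C\epsilon\sqrt D .$$
Insert items 2 and 3 of Proposition 11, and use $\int(1+t)\chi\,d\rho<\infty$ to replace $c$ by $c_\nu$. We obtain
$$\int\chi(t)\big[c_\nu(t)-K_t(\nu,m)\big]\rho(dt)+\frac\lambda2\int(R^2-|x|^2)\,d\nu+\int\Delta(|x-m|^2)\,d\nu\le C\epsilon.\tag{9}$$
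Cauchy–Schwarz gives $K_t(\nu,m)\le c_\nu(t)$, so all three terms are nonnegative.

We claim that (9) forces $\mathcal D_s(\nu)\le\omega(\epsilon)$, where $\omega$ does not depend on $D$ and $\omega(\epsilon)\to0$ as $\epsilon\to0$. Consider any sequence of dimensions, centers $|m|\le R$, and measures satisfying (9) with $\epsilon\to0$. Write $y=x-m$. The second and third terms show that $|x|^2\to R^2$ and $|y|^2\to s$ in $L^1(\nu)$. So, for each $t$, we have $K_t(\nu,m)\to e^{-ts/2}$ and
$$c_\nu(t)^2=e^{-ts}\iint e^{t\,y\cdot y'}d\nu\,d\nu+o(1)\ge e^{-ts}\Big(1+\frac{t^2}2\iint(y\cdot y')^2\,d\nu\,d\nu\Big)+o(1).$$
The inequality holds because each moment $\iint(y\cdot y')^p=|\int y^{\otimes p}d\nu|^2$ is nonnegative. Since $\chi>0$, Fatou's lemma applied to the first term of (9) gives $\iint(y\cdot y')^2\to0$. Thus $|x-x'|^2\to2s$ in $L^1(\nu\otimes\nu)$, which proves the claim.

Apply Corollary 7 to $S=\{\nu:\mathcal D_s(\nu)>\omega(\epsilon)+\epsilon\}$. It gives $\mathbb P(\mu\in S)\le2^Ne^{-aD}$, and $N=o(D)$. This proves the asserted concentration whenever $R=R(s)$.

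It remains to show that $s$ exists and is unique. If $R(s)=R(s')$, then both $\mathcal D_s(\mu)$ and $\mathcal D_{s'}(\mu)$ tend to zero in probability, so $s=s'$. Thus $R(\cdot)$ is injective. By Lemma 2, it is continuous, with $R(0+)=R_c$. Also $R(s)\ge\sqrt s$. Hence it is an increasing homeomorphism from $(0,\infty)$ onto $(R_c,\infty)$. ∎

## 7 Conclusion

We have described the high-dimensional Nash equilibrium of a block isotropic Gaussian game on a ball, under Assumption 1, at every noncritical radius. The gradient and Hessian statistics determine when selection concentrates the population. Below $R_c$, the replicator dynamic converges to a champion, so an expansion about that point eventually applies. Above $R_c$, the time-averaged population stays spread over unboundedly many separated types. Its diameter depends on the kernel away from the origin, through (2).

We have not treated $R=R_c$, rougher kernels, or ellipsoidal trait spaces. Above $R_c$, our dynamical result concerns time averages, and does not determine the population at individual times.

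## A Derivation of the Properties of the Minimizer

We prove Lemma 2. Optimality under rescaling of $\gamma$ gives $\int_0^s\xi''\gamma=\int_0^s1/\gamma$.

Suppose that $\xi''(0)>\gamma(0)^{-2}$. Let $[0,r_0]$ be the largest interval on which $\gamma$ is constant, and let $\Gamma$ be as in Fact 2(b). Since $\xi''$ increases, $\Gamma'(r)=-\int_0^r(\xi''-\gamma^{-2})$ is negative on $(0,r_0]$ and just beyond $r_0$. The condition $\Gamma'(s)=0$ then forces $r_0<s$. So $r_0$ lies in the support of $-d\gamma'$, and $\Gamma(r_0)=0$. This makes $\Gamma$ negative just to the right of $r_0$, a contradiction.

For continuity, rescale to $\hat\gamma_s(a)=\gamma(sa)$ on $[0,1]$. This function minimizes
$$\int_0^1\Big(w_s\hat\gamma+\frac1{\hat\gamma}\Big)da,\qquad w_s(a)=\int t^2e^{-ts(2-a)}\rho(dt).$$
The weights $w_s$ are continuous in $s\ge0$, uniformly in $a$. At $s=0$, the minimizer is the constant $\rho_2^{-1/2}$.

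As $s\to s_0\ge0$, the functions $\hat\gamma_s$ are bounded by $w_s(0)^{-1/2}$. Every sequence therefore has a subsequence that converges on $[0,1)$ to a nonnegative, nonincreasing, concave limit. The limit is continuous at $0$, because $(1-a)\hat\gamma_s(0)\le\hat\gamma_s(a)\le\hat\gamma_s(0)$. By Fatou's lemma, it minimizes the functional at $s_0$. Allowing nonnegative functions does not lower the infimum, since adding a small constant makes them admissible. Strict convexity identifies the limit as $\hat\gamma_{s_0}$.

Since $\rho_3<\infty$, it follows that $\lambda$ and $R(s)$ are continuous. As $s\to0$, we get $\lambda\to2\sqrt{\rho_2}$ and $R(s)^2\to\rho_1/(4\rho_2)$. ∎

## B Derivation of the Law Seen from the Center

We prove Lemma 9. Apply the Kac–Rice formula to the zeros of $\nabla\bar U(x)-\lambda\sqrt D\,x$ at which $\nabla^2\bar U\preceq\lambda\sqrt D\,I$. By stationarity, integrating over $x$ integrates out the conditioning on the gradient. Therefore
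$$\mathbb P\big(U(m+\cdot)\in\mathcal E\big)\le\mathbb E\big[w\,\mathbf 1_{\{U\in\mathcal E\}}\big],\qquad w=\det(X)\,\mathbf 1_{\{X\succeq0\}},\qquad X=I-\frac{\nabla^2\bar U(0)}{\lambda\sqrt D}.$$

Let $\sigma^2=\xi''(0)$ and $\zeta=U[te^{-ts}](0)\sim\mathcal N(0,\sigma^2)$. Computing covariances shows that
$$\nabla^2\bar U(0)=\sigma W-\zeta I,$$
where $W$ is a standard GOE matrix independent of $\zeta$. By the Cameron–Martin formula, the law $\mathbb P^\sharp$ of $U^\sharp$ satisfies
$$\frac{d\mathbb P^\sharp}{d\mathbb P}=\exp\Big(\frac{\sqrt D\,\zeta}\lambda-\frac{D\sigma^2}{2\lambda^2}\Big).$$
Under $\mathbb P^\sharp$, the variable $\zeta'=\zeta-\sqrt D\sigma^2/\lambda$ is $\mathcal N(0,\sigma^2)$ and independent of $W$, whose law is unchanged. By Cauchy–Schwarz, it suffices to show that
$$\mathbb E^\sharp\big(w\,d\mathbb P/d\mathbb P^\sharp\big)^2\le e^{o(D)} .$$

Since $\lambda\ge\kappa\ge2\sigma$, the point $\lambda_*=\lambda+\sigma^2/\lambda$ lies beyond $2\sigma$. For the semicircle law $\varrho$ on $[-2\sigma,2\sigma]$,
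$$\int\log(\lambda_*-x)\,d\varrho=\log\lambda+\frac{\sigma^2}{2\lambda^2},\qquad\int\frac{d\varrho}{\lambda_*-x}=\frac1\lambda .$$
Let $\ell$ equal $\log$ on $[(\lambda_*-2\sigma)/2,\infty)$, continued by its tangent line to the left. Then $\ell$ is concave, $\ell\ge\log$ on $(0,\infty)$, and both $\ell$ and $\ell'$ are Lipschitz.

Let $x_i$ be the eigenvalues of $\sigma W/\sqrt D$. The eigenvalues of $\lambda X$ are $\lambda_*-x_i+\zeta'/\sqrt D$. Bounding $\ell$ by its tangent at $\lambda_*-x_i$ gives
$$w\,\frac{d\mathbb P}{d\mathbb P^\sharp}\le\exp\big(Da+\sqrt D\,b\,\zeta'\big),$$
where
$$a=\frac1D\sum_i\ell(\lambda_*-x_i)-\log\lambda-\frac{\sigma^2}{2\lambda^2},\qquad b=\frac1D\sum_i\ell'(\lambda_*-x_i)-\frac1\lambda .$$
Integrating out $\zeta'$ bounds the second moment by $\mathbb E\exp(2Da+2D\sigma^2b^2)$.

The semicircle law gives $\mathbb Ea\to0$ and $\mathbb Eb\to0$. Both variables are Lipschitz linear eigenvalue statistics, so they deviate from their means by $x$ with probability at most $2e^{-D^2x^2/C}$ [22, Section 2.3]. Finally, $b$ is bounded. Hence this expectation is $e^{o(D)}$. ∎
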